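# A Short Proof of the Accuracy and Run Time Guarantee for SVM Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hush, Kelly, Scovel and Steinwart (2006) showed that a two-stage algorithm trains a support vector machine on $n$ samples to a prescribed primal accuracy in time $O(n^2(c_k+1))$ under their operational conditions, where $c_k$ bounds the cost of a kernel evaluation. We give a short, self-contained proof for the same algorithms, with no loss in any constant. The key observation is that some component of the dual gradient, used as the offset, makes each sample's share of the duality gap at most the value of the best working pair. This yields both the optimal rate certifying constant $1/(n-1)$ and strong duality, after which the dual-to-primal accuracy bound follows by subtracting two instances of one identity. A single integral then bounds the number of iterations, including the time at which the adaptive stopping rule is met. No theorem on duality, linear programming or convergence is assumed.

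**Keywords:** support vector machines, decomposition algorithms, rate certifying pairs, duality gap

## 1. Introduction

A support vector machine (SVM) is usually trained by improving a dual vector two coordinates at a time and then converting it into a classifier. The main result of Hush et al. (2006) is that this process can be made to reach a prescribed primal accuracy $\varepsilon_p$ in low order polynomial time. Their result is assembled from three theorems. Their Theorem 2 converts dual accuracy into primal accuracy. Their Theorem 5, with Corollary 7, counts the iterations when each working pair captures a fraction $\tau$ of the available first order improvement. Their Theorem 6 shows that $\tau=1/(n-1)$ is achievable and optimal. We prove all three, and the combined guarantee.

The existing proofs use different tools for the different parts. For the choice of pairs, Hush and Scovel (2003) obtained $\tau=1/n^2$. List and Simon (2007) obtained $1/n$ from sparse basic solutions of a linear program, an approach also taken by Beck et al. (2018). Hush et al. (2006) reached $1/(n-1)$ by recursively splitting a feasible direction into two-coordinate directions. Such conformal decompositions also underlie the analyses of Tseng and Yun (2009) and Ramesh et al. (2023). For the iteration count, Hush et al. adapt a two-phase recurrence analysis of List and Simon and refer to it for the final steps. For the passage to the primal, they import a theorem of Hush et al. (2005) that rests on a separate theory of approximate duality. Later, List et al. (2007) interpreted dual stopping criteria as primal bounds, and Dünner et al. (2016) and Beck et al. (2018) derived primal rates within general duality frameworks. Beck et al. also obtain better primal rates, which is not our aim here.

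The splitting argument is elementary and can itself be written briefly, but it produces a pair and no primal point. We look for an offset instead. For an SVM without offset, the duality gap is a sum of $n$ shares, each of which is the first order improvement available from one coordinate. A good coordinate then exists by the pigeonhole principle (see Steinwart et al., 2011). Lemma 7 restores this argument when there is an offset: one sorts the gradient and takes the first component that passes a one-sided test. The same few lines then serve both stages of the algorithm.

To our knowledge this threshold argument is new, but it has two close relatives. When the best pair has value zero, it reduces to the threshold optimality condition of Keerthi et al. (2001). A weaker form, giving $n$ in place of $n-1$, can be extracted by dualizing the linear program of List and Simon (2007). Our other ingredients are known, and we prove them where they are used. Lemma 8 is the usual Fenchel–Young splitting of the duality gap (compare List et al., 2007; Shalev-Shwartz and Zhang, 2013). Bounding the distance to the primal optimum by the dual gap is standard, as is the line search estimate. Counting steps by an integral is a familiar device (e.g. Karp et al., 1988). The linear time pair search is due to Simon (2004), and the complete algorithm and the extremal example are due to Hush et al. (2006).

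Section 2 states the results, ending with the main guarantee in Theorem 5. Section 3 derives the operational bounds, and Section 4 summarizes the simplifications. The theorems are proved in Section 5.

## 2. Definitions, Algorithm, and Main Theorems

Let $(x_1,y_1),\dots,(x_n,y_n)$ be samples with $y_i\in\{-1,1\}$ and $n\ge2$. Let $\phi_i$ be the image of $x_i$ in the Hilbert space of a kernel $k$, so that $k(x_i,x_j)=\phi_i\cdot\phi_j$, and let $K\ge\max_i\|\phi_i\|^2$. Fix $\lambda>0$ and weights $u_i>0$ with $\sum_iu_i=1$. Write $[t]_+=\max(0,t)$. Once the slack variables are set to their optimal values, the *primal* problem is to minimize

$$P(\psi,b):=\lambda\|\psi\|^2+\sum_iu_i\,[1-y_i(\psi\cdot\phi_i+b)]_+ .$$

Put $l_i:=(1-y_i)u_i/2$. The *canonical dual* problem is to maximize

$$R(\alpha):=(\alpha-l)\cdot y-\lambda\|\psi(\alpha)\|^2,\qquad \psi(\alpha):=\frac1{2\lambda}\sum_i(\alpha_i-l_i)\phi_i,$$

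over $\mathcal A:=\{\alpha:0\le\alpha_i\le u_i,\ \sum_i\alpha_i=\sum_il_i\}$. Denote the optimal values by $P^*$ and $R^*$. The gradient $g=g(\alpha)$ of $R$ has components $g_i=y_i-\psi(\alpha)\cdot\phi_i$. With the positive semidefinite matrix $Q_{ij}:=\phi_i\cdot\phi_j/2\lambda$ we have

$$R(\alpha+d)-R(\alpha)=g\cdot d-\tfrac12\,d\cdot Qd. \tag{1}$$

The first theorem converts dual accuracy into primal accuracy.

**Theorem 1** *We have $P^*=R^*$, and every $\alpha\in\mathcal A$ satisfies*

$$\min_bP(\psi(\alpha),b)-P^*\le\sqrt{K\,(R^*-R(\alpha))/\lambda}.$$

Thus dual accuracy $\varepsilon$ gives primal accuracy $\varepsilon_p$ whenever $K\varepsilon\le\lambda\varepsilon_p^2$. This contains Theorem 2 of Hush et al. (2006), which assumes $R(\alpha)\ge0$ and uses the tolerance

$$\varepsilon=(2\sqrt{2K}+8\sqrt\lambda)^{-2}\lambda\varepsilon_p^2. \tag{2}$$

Theorem 1 needs no sign condition and allows a tolerance more than eight times as large.

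### 2.1 Decomposition Algorithms

For a working set $W\subseteq W_n:=\{1,\dots,n\}$ let

$$\sigma(\alpha|W):=\max\{g\cdot d:\ \alpha+d\in\mathcal A,\ d_i=0\text{ for }i\notin W\}.$$

A feasible direction supported on a pair $\{j,k\}$ is a multiple of the difference $e_j-e_k$ of coordinate vectors. Hence

$$\sigma(\alpha|\{j,k\})=\min(u_j-\alpha_j,\ \alpha_k)\,(g_j-g_k)\qquad\text{if }g_j\ge g_k. \tag{3}$$

Let $\sigma_2(\alpha)\ge0$ be the largest value of a pair. A pair that attains it is a *max-lp2 pair*. The *gain* of a pair is the increase in $R$ obtained by optimizing its two coordinates.

**Definition 2** *Let $\tau>0$. A sequence $(\alpha^m)$ in $\mathcal A$, together with pairs $(V^m)$, is a* $\tau$-rate certifying run *if for every $m$*

1. *$\sigma^m:=\sigma(\alpha^m|V^m)\ge\tau\,\sigma(\alpha^m|W_n)$, and*
2. *$\delta^m:=R(\alpha^{m+1})-R(\alpha^m)$ is at least the gain of $V^m$ at $\alpha^m$.*

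This covers optimization over any working set that contains $V^m$, and any other update that does at least as well as $V^m$. The next theorem shows that max-lp2 pairs give $\tau=1/(n-1)$, and that no larger constant is valid in general.

**Theorem 3** *Every $\alpha\in\mathcal A$ satisfies $\sigma(\alpha|W_n)\le(n-1)\,\sigma_2(\alpha)$. For each $n$ there are an instance and an $\alpha\in\mathcal A$ for which the two sides are equal and positive.*

### 2.2 The Stopping Rule and the Iteration Bound

Given a run and a number $s^0\ge R^*-R(\alpha^0)$, define

$$s^{m+1}:=\min(\sigma^m/\tau,\ s^m)-\delta^m. \tag{4}$$

Stopping when $s^m\le\varepsilon$ is Stopping Rule 2 of Hush et al., as implemented in their Procedure 3. We bound $s^m$ directly, so that convergence and termination need only one argument.

**Theorem 4** *Let $L\ge\max_iQ_{ii}$, $S\ge\max_iu_i$ and $\gamma:=4LS^2/\tau$. In a $\tau$-rate certifying run, $(s^m)$ is nonincreasing and $R^*-R(\alpha^m)\le s^m$. If $0<\varepsilon<s^0$, then $s^m\le\varepsilon$ for all $m\ge M$, where*

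$$M:=\begin{cases}\dfrac2\tau\ln\dfrac{s^0}\varepsilon, & \varepsilon\ge\gamma,\\[2ex] \dfrac2\tau\left(\dfrac\gamma\varepsilon-1+\ln\dfrac{s^0}\gamma\right), & \varepsilon<\gamma.\end{cases}$$

If $\varepsilon\ge s^0$, no iterations are needed. The choice $s^0=R^*-R(\alpha^0)$ therefore gives Theorem 5 and Corollary 7 of Hush et al. (2006), whose bound is $M$ with each logarithm replaced by its positive part.

### 2.3 The Complete Algorithm

**Procedure 1** The algorithm of Hush et al. (2006), with dual tolerance $\varepsilon>0$.

1. Compute $Q$. Set $\alpha\leftarrow l$, $g\leftarrow y$ and $s\leftarrow1$.
2. Repeat the following until $s\le\varepsilon$.
   - Find a max-lp2 pair and its value $\sigma$.
   - From a list of candidate pairs that includes this one, choose a pair of largest gain $\delta$.
   - Optimize over the chosen pair, and update $\alpha$ and $g$.
   - Set $s\leftarrow\min((n-1)\sigma,\ s)-\delta$.
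3. Return $\hat\alpha:=\alpha$ and a minimizer $\hat b$ of $\sum_iu_i[y_i(g_i-b)]_+$.

The additional candidates may be any pairs generated in $O(n)$ time. The max-lp2 method adds none. Composite-I adds the pair that maximizes $g_j-g_k$ subject to $\alpha_j<u_j$ and $\alpha_k>0$. Composite-II adds the pairs met in Simon's search, which is described in Section 5. As in the original analysis, arithmetic operations have unit cost and $Q$ is stored.

**Theorem 5 (Main theorem)** *Let $\varepsilon_p>0$, and let $\varepsilon>0$ satisfy $K\varepsilon\le\lambda\varepsilon_p^2$, as (2) does. Let $S\ge\max_iu_i$. Then Procedure 1 stops after at most*

$$N:=1+2n\Big[\ln\frac1\varepsilon\Big]_++\frac{4Kn^2S^2}{\lambda\varepsilon}$$

*iterations, and its output satisfies $P(\psi(\hat\alpha),\hat b)\le P^*+\varepsilon_p$. Each iteration takes time $O(n)$, and the offset takes time $O(n\log n)$. If a kernel evaluation costs at most $c_k$, the total time is $O(n^2(c_k+1)+nN)$.*

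## 3. Operational Analysis

The *operational* conditions are $K\le\bar K$, $\lambda\ge\bar\lambda$ and $\varepsilon_p\ge\bar\varepsilon_p$, for fixed positive constants. Under these conditions $K/\lambda$ is bounded above. The tolerance (2) equals $\varepsilon_p^2/(2\sqrt{2K/\lambda}+8)^2$, so it is bounded away from zero. Theorem 5 therefore has the following consequence.

**Corollary 6** *Assume the operational conditions and $\max_iu_i=O(1/n)$. With the tolerance (2), Procedure 1 reaches primal accuracy $\varepsilon_p$ in $O(n)$ iterations and total time $O(n^2(c_k+1))$.*

**Example 1** The L1-SVM has $u_i=1/n$, so Corollary 6 applies. Theorem 4 with $\tau=1/n$, $s^0=1$ and $\gamma=2K/(\lambda n)$ is the explicit bound (16) of Hush et al. (2006). Their lower bound (Theorem 12) is a counting argument. After $m$ pair updates starting from $l$, at most $2m$ coordinates have moved, so $R(\alpha^m)\le(\alpha^m-l)\cdot y\le2m/n$. Dual accuracy $\varepsilon$ thus requires $m\ge n(R^*-\varepsilon)/2$.

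**Example 2** The SVM for density level detection, with class sizes $n_1\le n_{-1}$, has $u_i\le1/n_1$. Corollary 6 applies when $n_1=\Omega(n)$. Theorem 4 with $\tau=1/n$, $s^0=1$ and $\gamma=2Kn/(\lambda n_1^2)$ is their explicit bound (17).

## 4. Summary

The guarantee of Hush et al. (2006) follows from a choice of threshold, a completed square and an integral. The table shows what each of these replaces.

| Part | Original argument | Argument here |
|---|---|---|
| $\tau=1/(n-1)$ | Recursive splitting of an optimal direction | Sum the inequalities of Lemma 7 |
| Primal accuracy | Imported theorem based on approximate duality | The same lemma and one identity |
| Iteration count | Two recurrences, completed in another paper | One integral |
| Termination | Separate two-sided bound on the gap | The same integral |

The shorter argument also gives a larger admissible dual tolerance, and an explicit bound on the iteration at which the implemented algorithm stops.

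## 5. Proofs

For a given $\alpha\in\mathcal A$ define

$$h_i(z):=\max_{-\alpha_i\le t\le u_i-\alpha_i}tz=\max\{(u_i-\alpha_i)z,\ -\alpha_iz\}.$$

This function is nonnegative, vanishes at $0$, and is $u_i$-Lipschitz. Lemma 8 will show that $h_i(g_i-b)$ is the share of sample $i$ in the duality gap at offset $b$. The first lemma finds an offset at which every share is small and one share is zero.

**Lemma 7** *For every $\alpha\in\mathcal A$ there is an index $r$ such that $h_i(g_i-g_r)\le\sigma_2(\alpha)$ for all $i$.*

**Proof** Write $\sigma=\sigma_2(\alpha)$, and number the samples so that $g_1\le\dots\le g_n$. Let $r$ be the smallest index such that

$$(u_j-\alpha_j)(g_j-g_r)\le\sigma\quad\text{for all }j.$$

It exists because the index $n$ passes this test. It remains to show that $\alpha_k(g_r-g_k)\le\sigma$ for all $k$, which is clear for $k\ge r$.

Let $k<r$. Since $r-1$ fails the test, some $j$ has $(u_j-\alpha_j)(g_j-g_{r-1})>\sigma\ge0$. Then $j\ge r$ and $(u_j-\alpha_j)(g_j-g_k)>\sigma$. But the pair $\{j,k\}$ has value at most $\sigma$, so (3) forces $\alpha_k(g_j-g_k)\le\sigma$. The claim follows because $g_r\le g_j$. ■

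**Lemma 8** *For every $\alpha\in\mathcal A$ and every $(\psi,b)$,*

$$P(\psi,b)-R(\alpha)=\lambda\|\psi-\psi(\alpha)\|^2+\sum_ih_i(y_i-\psi\cdot\phi_i-b). \tag{5}$$

**Proof** Put $z_i=y_i-\psi\cdot\phi_i-b$. For either label, the $i$th loss term of $P$ is

$$u_i[y_iz_i]_+=\max\{(u_i-l_i)z_i,\ -l_iz_i\}=h_i(z_i)+(\alpha_i-l_i)z_i.$$

Since $\sum_i(\alpha_i-l_i)=0$,

$$\sum_i(\alpha_i-l_i)z_i=R(\alpha)+\lambda\|\psi(\alpha)\|^2-2\lambda\,\psi\cdot\psi(\alpha).$$

Summing the loss terms and adding $\lambda\|\psi\|^2$ gives (5). ■

**Proof [Proof of Theorem 1]** Let $\alpha^*$ maximize $R$ on the compact convex set $\mathcal A$. No feasible direction at $\alpha^*$ has positive slope, so $\sigma_2(\alpha^*)=0$. Put $\psi^*=\psi(\alpha^*)$ and $b^*=g_r(\alpha^*)$, with $r$ given by Lemma 7. At $(\alpha^*,\psi^*,b^*)$ every term on the right of (5) vanishes, so $P(\psi^*,b^*)=R^*$. Since (5) also gives $P\ge R^*$ everywhere, we have $P(\psi^*,b^*)=P^*=R^*$.

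Now fix any $\alpha\in\mathcal A$ and put $\rho=\|\psi^*-\psi(\alpha)\|$. Identity (5) at $(\alpha,\psi^*,b^*)$ gives $\lambda\rho^2\le R^*-R(\alpha)$. Subtract this instance of (5) from the instance at $(\alpha,\psi(\alpha),b^*)$. Since $h_i$ is $u_i$-Lipschitz,

$$P(\psi(\alpha),b^*)-P^*\le\sum_iu_i\,|(\psi^*-\psi(\alpha))\cdot\phi_i|\le\sqrt K\rho\le\sqrt{K(R^*-R(\alpha))/\lambda}.\qquad■$$

**Proof [Proof of Theorem 3]** Take $r$ from Lemma 7. If $\alpha+d\in\mathcal A$, then $\sum_id_i=0$ and $-\alpha_i\le d_i\le u_i-\alpha_i$. Hence

$$g\cdot d=\sum_{i\ne r}d_i(g_i-g_r)\le\sum_{i\ne r}h_i(g_i-g_r)\le(n-1)\,\sigma_2(\alpha).$$

For equality let $y_1=1$ and $u_1=\frac12$, and let $y_i=-1$ and $u_i=\frac1{2(n-1)}$ for $i>1$. At $\alpha=l$ we have $g=y$, so (3) gives $\sigma_2(l)=1/(n-1)$. The direction $d_i=y_iu_i$ is feasible and has $g\cdot d=1$. ■

**Proof [Proof of Theorem 4]** Put $v^m=\min(\sigma^m/\tau,s^m)$. Since $\delta^m\ge0$, we have $s^{m+1}=v^m-\delta^m\le v^m\le s^m$. By (1) and Definition 2,

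$$R^*-R(\alpha^m)\le\sigma(\alpha^m|W_n)\le\sigma^m/\tau. \tag{6}$$

So $R^*-R(\alpha^m)\le s^m$ follows from (4) by induction.

Suppose that $\alpha,\alpha+d\in\mathcal A$, $g\cdot d\ge a>0$ and $d\cdot Qd\le C$. Then (1), with step length $\omega=a/\max(a,C)\le1$, gives

$$R(\alpha+\omega d)-R(\alpha)\ge\omega\Big(a-\frac{\omega C}2\Big)\ge\frac{a^2}{2\max(a,C)}. \tag{7}$$

The value $\sigma^t$ is attained by a direction $d=\theta(e_j-e_k)$ with $|\theta|\le S$. All entries of $Q$ are at most $L$ in absolute value, so $d\cdot Qd\le4LS^2=\tau\gamma$. If $v^t>0$, then (7) with $a=\tau v^t$ yields

$$\delta^t\ge f(v^t),\qquad\text{where } f(v):=\frac{\tau v^2}{2\max(v,\gamma)}.$$

Now suppose that $s^m>\varepsilon$. For each $t<m$, the interval $[s^{t+1},v^t]$ lies in $[s^m,s^0]$ and has length at least $f(v^t)$. Since $f$ is increasing, the integral of $1/f$ over this interval is at least $1$. The $m$ intervals have disjoint interiors, so

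$$m<\int_\varepsilon^{s^0}\frac{dv}{f(v)}=\frac2\tau\int_\varepsilon^{s^0}\max\Big(\frac1v,\frac\gamma{v^2}\Big)\,dv.$$

The right side equals $M$ unless $s^0<\gamma$. In that case it equals $\frac2\tau(\gamma/\varepsilon-\gamma/s^0)$, which is at most $M$ because $\gamma/s^0\ge1+\ln(\gamma/s^0)$. Thus $s^m>\varepsilon$ implies $m<M$. ■

**Remark 9** Theorem 8 of Hush et al. (2006) is not needed here, but the same lines prove it. Its upper bound on $R^*-R(\alpha)$ is (6). Its lower bound concerns a working set $W$ of size $p$ with $\sum_{i\in W}u_i^2\le U_p$. That bound is trivial if $\sigma(\alpha|W)=0$. Otherwise it is (7) with $a=\sigma(\alpha|W)$ and $C=pLU_p$, since $d\cdot Qd\le L(\sum_i|d_i|)^2\le pLU_p$.

**Proof [Proof of Theorem 5]** *Accuracy and number of iterations.* By Theorem 3, the loop generates a rate certifying run with $\tau=1/(n-1)$. The start $s^0=1$ is valid because $R(l)=0$ and $R^*=P^*\le P(0,0)=1$. If $\varepsilon\ge1$, the loop ends after one pass. Otherwise Theorem 4, with $L=K/2\lambda$, shows that it ends within $\lceil M\rceil$ passes, and

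$$\lceil M\rceil\le1+\frac2\tau\Big(\ln\frac1\varepsilon+\frac\gamma\varepsilon\Big)\le N.$$

On exit $R^*-R(\hat\alpha)\le\varepsilon$. The function minimized in step 3 differs from $P(\psi(\hat\alpha),b)$ by a constant, so Theorem 1 gives primal accuracy $\sqrt{K\varepsilon/\lambda}\le\varepsilon_p$.

*Cost of an iteration.* Following Simon (2004), keep the $2n$ numbers $\alpha_i$ and $u_i-\alpha_i$ in decreasing order. For each positive $\mu$ in this list for which both index sets below are nonempty, consider

$$\mu\Big(\max_{j:\,u_j-\alpha_j\ge\mu}g_j-\min_{k:\,\alpha_k\ge\mu}g_k\Big). \tag{8}$$

By (3), a positive value of (8) is at most the value of the pair that attains the two extrema. Conversely, a positive value of (3) is at most (8) with $\mu=\min(u_j-\alpha_j,\alpha_k)$. So one pass through the list, with a running maximum and minimum, finds a max-lp2 pair. If no value of (8) is positive, then $\sigma_2(\alpha)=0$ and any pair will do.

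Each candidate's gain is the maximum of a quadratic on an interval, and takes constant time. The update changes two coordinates of $\alpha$ and four entries of the list. Updating $g$ by two columns of $Q$ and restoring the order therefore take time $O(n)$.

*Remaining costs.* The function in step 3 is nonnegative and piecewise linear with breakpoints $g_i$, so it attains its minimum at one of them. Its slope starts at $-\sum_{i:y_i=1}u_i$ and increases by $u_i$ at $g_i$. One sort and one pass find $\hat b$ in time $O(n\log n)$. Finally, forming $Q$ and the initial sorted list takes time $O(n^2(c_k+1))$. ■

## References

A. Beck, E. Pauwels, and S. Sabach. Primal and dual predicted decrease approximation methods. *Mathematical Programming*, 167:37–73, 2018.

C. Dünner, S. Forte, M. Takáč, and M. Jaggi. Primal-dual rates and certificates. In *International Conference on Machine Learning*, 2016. arXiv:1602.05205.

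D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7:733–769, 2006.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

D. Hush, C. Scovel, and I. Steinwart. Polynomial time algorithms for computing approximate SVM solutions with guaranteed accuracy. Technical Report LA-UR 05-7738, Los Alamos National Laboratory, 2005.

R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36:225–253, 1988.

S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13:637–649, 2001.

N. List, D. Hush, C. Scovel, and I. Steinwart. Gaps in support vector optimization. In *20th Annual Conference on Learning Theory*, pages 336–348, 2007.

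N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007. Conference version in COLT 2005.

A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

H. U. Simon. On the complexity of working set selection. In *15th International Conference on Algorithmic Learning Theory*, 2004.

I. Steinwart, D. Hush, and C. Scovel. Training SVMs without offset. *Journal of Machine Learning Research*, 12:141–202, 2011.

P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.
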